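# The exact convergence domain of parallel alternating two-stage SOR methods with disjoint blocks for H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the two inner splittings of a parallel alternating two-stage method can be over-relaxed when the numbers of inner iterations are arbitrary. The inner splittings are of SOR type with parameters $\omega_1,\omega_2$. The matrix is an H-matrix whose absolute Jacobi matrix has spectral radius at most $\nu$, and its entries are split without cancellation. For disjoint blocks we find the exact convergence domain over this class, and it equals the domain of the sequential alternating iteration. For $\omega_1=\omega_2$ it is the Neumaier–Varga domain of SSOR, which for $\nu>0$ is larger than the usual range $0<\omega<2/(1+\nu)$. The result also holds with unbounded delays, and it holds for overlapping blocks if every processor resumes from its own last inner iterate.

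**Keywords**—alternating two-stage method, multisplitting, H-matrix, SSOR, asynchronous iteration.

Mathematics Subject Classification (2020) 65F10

## I. INTRODUCTION

Consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ has a nonsingular diagonal part $D$. Put $J=|I-D^{-1}A|$, with absolute values taken entrywise. We assume that $A$ is an H-matrix, that is, $\rho(J)<1$, and write $x^*=A^{-1}b$.

Wang, Zhang and Tan [1] solve (1) on $\alpha$ processors; see also [2]. Processor $l$ has an outer splitting $A=M_l-N_l$, two inner splittings $M_l=P_l-Q_l=R_l-S_l$, and a diagonal weight $E_l\ge0$, where $\sum_lE_l=I$. In outer step $k$ it performs $s(l,k)\ge1$ inner iterations.

**Algorithm 1 (PATS):** Given $x_0$, for $k=1,2,\dots$ and each $l$, set $y_{l,0}=x_{k-1}$ and solve

$$\begin{aligned}P_l\,y_{l,j-1/2}&=Q_l\,y_{l,j-1}+N_lx_{k-1}+b,\\ R_l\,y_{l,j}&=S_l\,y_{l,j-1/2}+N_lx_{k-1}+b,\end{aligned}\qquad j=1,\dots,s(l,k). \tag{2}$$

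Then set $x_k=\sum_lE_l\,y_{l,s(l,k)}$.

We study inner splittings of SOR type. Throughout the paper,

$$M_l=D-L_l-U_l,\qquad |L_l|+|U_l|+|N_l|=|D-A|, \tag{3}$$

$$P_l=\omega_1^{-1}D-L_l,\qquad R_l=\omega_2^{-1}D-U_l,\qquad \omega_1,\omega_2>0. \tag{4}$$

If $L_l$ is strictly lower triangular and $U_l$ strictly upper triangular, (2) is the unsymmetric SOR iteration, and it is SSOR when $\omega_1=\omega_2$. We do not require triangularity, so the Peaceman–Rachford iteration with an equally divided diagonal is also included.

We say that the multisplitting has *disjoint blocks* if every $E_l$ has only the entries $0$ and $1$, and

$$E_lL_l=E_lL_lE_l,\qquad E_lU_l=E_lU_lE_l .$$

The block Jacobi outer iteration is the standard example. For general weights we also use a variant that keeps one vector per processor, as is done for Schwarz methods in [3].

**Algorithm 2 (continued PATS):** Put $u_{l,0}=x_0$. For $k=1,2,\dots$ and each $l$, set $y_{l,0}=u_{l,k-1}$ and solve (2). Then set $u_{l,k}=y_{l,s(l,k)}$ and $x_k=\sum_lE_lu_{l,k}$.

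The H-matrix theorems for arbitrary inner iteration numbers in [1], [4], [5] assume H-compatible inner splittings, which in (4) means $\omega_1,\omega_2\le1$. Alefeld and Varga [6] proved that sequential SSOR converges for $0<\omega<2/(1+\rho(J))$. The published ranges known to us for its parallel versions have the same form; see, for example, [7], [8]. For sequential SSOR, however, Neumaier and Varga [9] found the exact domain, up to its boundary, for the class $\rho(J)\le\nu$:

$$0<\omega<2\quad\text{if }\nu\le\tfrac12,\qquad\quad 0<\omega<\frac{2}{1+\sqrt{2\nu-1}}\quad\text{if }\tfrac12<\nu<1. \tag{5}$$

Bounds for the sequential method with two parameters are studied in [10].

Does the gain in (5) survive when the alternating iteration is an inner iteration, interrupted at arbitrary times by new data from other processors? The result (5) concerns the eigenvalues of one matrix. It says nothing about the products of different matrices that then occur.

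We show that the whole gain survives, for PATS with disjoint blocks and for continued PATS with any weights. Put

$$r_i=\omega_i-1,\qquad p=r_1r_2,\qquad r=\max\{0,r_1,r_2\},$$

and, when $|p|<1$,

$$\gamma=1+\frac{2r}{1+p}. \tag{6}$$

The exact domain for the class $\rho(J)\le\nu$ is given by $|p|<1$ and $\gamma\nu<1$. For $\omega_1=\omega_2$ this is (5). What is new is that the sequential domain remains valid for all inner iteration numbers and all admissible delays.

Section II proves an inequality for power series on which the argument rests. Section III gives the convergence theorems and proves their sharpness. Section IV adds outer relaxation and asynchronous execution.

## II. NOTATION AND PRELIMINARIES

Inequalities between matrices or vectors are entrywise. We write $e=(1,\dots,1)^T$, and $e_i$ for the coordinate vectors. For $v>0$ let $\|x\|_v=\max_i|x_i|/v_i$. For a power series $f=\sum_m f_mz^m$ let $\|f\|_1=\sum_m|f_m|$, so that $\|fg\|_1\le\|f\|_1\|g\|_1$.

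Multiplying (1) and all splittings by $D^{-1}$ changes no iterate. In the proofs we therefore take $D=I$.

**Lemma 1** ([11])**:** Let $X\ge0$ be a square matrix.

1. If $|Y|\le X$, then $\rho(Y)\le\rho(X)$.
2. If $Xv\le\nu v$ for some $v>0$, then $\rho(X)\le\nu$.
3. If $\nu>\rho(X)$, then $(\nu I-X)^{-1}=\sum_{k\ge0}\nu^{-k-1}X^k$. The vector $v=(\nu I-X)^{-1}e$ is positive and satisfies $Xv\le\nu v$.

The next lemma combines a two-variable case of MacMahon's master theorem with the method of symmetric tensors used for permanents by Marcus and Newman [12].

**Lemma 2:** Fix an integer $h\ge0$. For a real symmetric $2\times2$ matrix $V=(v_{ij})$ write

$$g_V(z)=\frac1{1-v_{11}z}\Big(v_{22}+\frac{v_{12}^2z}{1-v_{11}z}\Big)^h=\sum_{m\ge0}c_V(m)z^m .$$

Let $W$ be the positive semidefinite square root of $V^2$. Then $|c_V(m)|\le c_W(m)$ for all $m$.

**Proof:** The binomial theorem gives

$$c_V(m)=\sum_i\binom mi\binom hi v_{12}^{2i}\,v_{11}^{m-i}\,v_{22}^{h-i}.$$

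Let $\xi$ be the sum of all $\binom{m+h}{m}$ tensor products with $m$ factors $e_1$ and $h$ factors $e_2$. Fix one of these products. Exactly $\binom mi\binom hi$ of the products differ from it in $i$ of its factors $e_1$ and in $i$ of its factors $e_2$. Hence

$$\xi^TV^{\otimes(m+h)}\xi=\binom{m+h}{m}c_V(m),$$

and the same identity holds for $W$.

The matrices $V^{\otimes(m+h)}$ and $W^{\otimes(m+h)}$ have a common orthonormal eigenbasis, and the eigenvalues of the second are the absolute values of those of the first. Expanding $\xi$ in this basis gives $|\xi^TV^{\otimes(m+h)}\xi|\le\xi^TW^{\otimes(m+h)}\xi$. ∎

Let $|p|<1$. By (6), $\omega_i\le1+r\le\gamma$. Define

$$\psi(z)=\frac{1-p}{1-pz},\qquad \varphi_i(z)=1+r_i\big(1-z\psi(z)\big)=1+\frac{r_i(1-z)}{1-pz}.$$

When $p>0$ and $r_i=r>0$, we have $\|\varphi_i\|_1=1+2r>\gamma$. The following bound is therefore not a consequence of submultiplicativity. General results on convolution powers, such as [13], lead to bounds of this type with an unspecified constant. We need the constant to be $1$.

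**Lemma 3:** If $\omega_1,\omega_2>0$ and $|p|<1$, then

$$\|\varphi_1^{\,i}\varphi_2^{\,j}\psi^m\|_1\le\gamma^{\,i+j+m}\qquad\text{for all integers } i,j\ge0,\ m\ge1 .$$

**Proof:** We have $\|\psi\|_1=(1-p)/(1-|p|)$ and $\|\varphi_t\|_1\le\omega_t+|r_t|\,\|\psi\|_1$ for $t=1,2$.

*Case 1: $r=0$.* Then $r_1,r_2\in(-1,0]$, so $\|\psi\|_1=1$ and $\|\varphi_t\|_1\le1=\gamma$.

*Case 2: $p<0$.* One of $r_1,r_2$ equals $r$ and the other lies in $(-1,0)$. Thus $|p|\le r$ and

$$\|\psi\|_1=1+\frac{2|p|}{1+p}\le\gamma .$$

If $r_t=r$, then $\|\varphi_t\|_1\le1+r+r(1-p)/(1+p)=\gamma$. If $r_t<0$, then $\|\varphi_t\|_1\le1-|r_t|+|r_t|\gamma\le\gamma$. Submultiplicativity settles Cases 1 and 2.

*Case 3: $r>0$ and $p\ge0$.* Now $r_1,r_2\in[0,r]$ and $\|\psi\|_1=1$. Each $\varphi_t$ is a convex combination of $1$ and $\varphi=1+r(1-z\psi)$. So $\varphi_1^i\varphi_2^j$ is a convex combination of the powers $\varphi^h$ with $h\le i+j$, and it suffices to prove

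$$\|\varphi^h\psi\|_1\le\gamma^{h+1},\qquad h\ge0. \tag{7}$$

Take

$$V=\begin{pmatrix}-p&c\\ c&(1+r)/\gamma\end{pmatrix},\qquad c=\sqrt{r(1-p)/\gamma}.$$

Then $\varphi(-z)^h\psi(-z)=(1-p)\gamma^hg_V(z)$.

By (6), $(1+r)/\gamma+c^2/(1+p)=1$, which says that $\det(I-V)=0$. The eigenvalues of $V$ are therefore $1$ and $\det V=-\delta$, where $\delta=(p+r)/\gamma>0$. Also by (6),

$$\begin{aligned}(1+p)\gamma(1-\delta)&=(1-p)(1+p+r),\\ (1+p)\gamma(1+\delta)&=(1+p)(1+p+r)+2r.\end{aligned}\tag{8}$$

In particular $\delta<1$.

The matrix $W$ of Lemma 2 has the eigenvalues $1$ and $\delta$, with the same eigenvectors as $V$. Hence

$$I-W=\frac{1-\delta}{1+\delta}\,(I-V),\qquad 1-w_{11}=\frac{(1-\delta)(1+p)}{1+\delta}>0 .$$

As $w_{11}\ge0$, the series $g_W$ converges at $z=1$. From $\det(I-W)=0$ we get $w_{22}+w_{12}^2/(1-w_{11})=1$. Thus $g_W(1)=1/(1-w_{11})$ for every $h$. Lemma 2 and (8) give

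$$\gamma^{-h}\|\varphi^h\psi\|_1\le\frac{(1-p)(1+\delta)}{(1+p)(1-\delta)}=1+\frac{2r}{(1+p)(1+p+r)}\le\gamma .$$

This is (7). ∎

## III. CONVERGENCE THEOREMS

We first consider one processor and omit its index. An inner iteration (2) with right-hand side $f$ maps $y$ to $Ty+Kf$, where

$$T=R^{-1}SP^{-1}Q,\qquad K=R^{-1}(S+P)P^{-1}=(1-p)(D-\omega_2U)^{-1}D(D-\omega_1L)^{-1}. \tag{9}$$

If $f=My$, both half steps return $y$. Hence $T=I-KM$.

The next lemma shows that the series $M^{-1}=\sum_mT^mK$ converges absolutely, with a bound similar to Ostrowski's bound for $|M^{-1}|$.

**Lemma 4:** Let $|p|<1$ and $\gamma\,\rho\big(|D|^{-1}(|L|+|U|)\big)<1$. Then $P$ and $R$ are nonsingular, and

$$\sum_{m\ge0}|T^mK|\le\big(\gamma^{-1}|D|-|L|-|U|\big)^{-1}. \tag{10}$$

**Proof:** Let $D=I$. Since $\omega_i\le\gamma$, Lemma 1 gives $\rho(\omega_1L)<1$ and $\rho(\omega_2U)<1$. So $P$ and $R$ are nonsingular.

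Run the inner iteration on matrices, starting from $0$, with right-hand side $I$ in iteration $m=0$ and right-hand side $0$ afterwards. Iteration $m$ produces a half-step value $X_m$ and the final value $Y_m=T^mK$. For small $|z|$, the series $X=\sum X_mz^m$ and $Y=\sum Y_mz^m$ converge and satisfy

$$\begin{aligned}X+r_1zY&=\omega_1(LX+I+zUY),\\ r_2X+Y&=\omega_2(LX+I+UY).\end{aligned}\tag{11}$$

The scalar matrix of the left-hand side has determinant $1-pz$. Inverting it gives the equivalent system

$$\begin{pmatrix}Y\\X\end{pmatrix}=B(z)\begin{pmatrix}Y\\X\end{pmatrix}+\begin{pmatrix}\psi I\\ \varphi_1I\end{pmatrix},\qquad B(z)=\begin{pmatrix}\varphi_2U&\psi L\\ z\psi U&\varphi_1L\end{pmatrix}. \tag{12}$$

The matrix $B(0)$ is block triangular with diagonal blocks $\omega_2U$ and $\omega_1L$. Hence $\rho(B(z))<1$ for small $|z|$, and the Neumann series yields

$$Y(z)=\sum_{k\ge0}\ \sum_{Z_1,\dots,Z_k\in\{L,U\}}\chi_{Z_1\cdots Z_k}(z)\,Z_1\cdots Z_k, \tag{13}$$

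where the inner sum runs over all $2^k$ words in the letters $L$ and $U$.

The scalar $\chi_{Z_1\cdots Z_k}$ is a product of $k+1$ factors, one for each pair of consecutive letters of

$$U,\ Z_1,\ \dots,\ Z_k,\ L .$$

The pairs $UU$, $UL$, $LU$, $LL$ contribute $\varphi_2$, $\psi$, $z\psi$, $\varphi_1$, respectively. The sequence starts with $U$ and ends with $L$, so at least one factor is $\psi$. Lemma 3 therefore gives $\|\chi_{Z_1\cdots Z_k}\|_1\le\gamma^{k+1}$.

It follows that (13) converges absolutely when expanded in powers of $z$, and

$$\sum_m|Y_m|\le\sum_{k\ge0}\gamma^{k+1}(|L|+|U|)^k=(\gamma^{-1}I-|L|-|U|)^{-1}.$$

This is (10). ∎

Suppose now that $|p|<1$ and $\gamma\rho(J)<1$. By Lemma 1 we can choose $\nu$ and $v$, and then define $\sigma>0$, as follows:

$$v>0,\qquad Jv\le\nu v,\qquad \gamma\nu<1,\qquad \sigma=\frac{(1-p)(1-\gamma\nu)}{4\gamma}. \tag{14}$$

We give each processor its own norm. Its unit ball is built from the vectors that the inner iteration can reach with bounded right-hand sides. Such invariant sets are a standard tool in control theory [14].

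**Lemma 5:** Assume (3), (4), $|p|<1$ and (14). For each $l$ there is a norm $\|\cdot\|_{(l)}$ on $\mathbb R^n$ such that, for all $y$ and $g$,

$$\|y\|_v\le\|y\|_{(l)}\le\sigma^{-1}\|y\|_v, \tag{15}$$

$$\|T_ly+K_lN_lg\|_{(l)}\le\frac1{1+\sigma}\max\{\|y\|_{(l)},\|g\|_v\}. \tag{16}$$

**Proof:** Let $D=I$ and omit the index $l$ on matrices. Put

$$\varepsilon=\gamma^{-1}-\nu>0,\qquad w=(\gamma^{-1}I-|L|-|U|)v .$$

By (3), $(|L|+|U|+|N|)v\le\nu v$. Thus Lemma 4 applies, and

$$w\ge|N|v+\varepsilon v,\qquad \sum_m|T^mK|\,w\le v. \tag{17}$$

By (9), $K^{-1}=(I-\omega_1L)(I-\omega_2U)/(1-p)$. Since $\omega_i\nu<1$ and $\sigma=(1-p)\varepsilon/4$, we have

$$\sigma|K^{-1}y|\le\varepsilon\|y\|_v\,v\qquad\text{for all }y. \tag{18}$$

Define

$$\|y\|_{(l)}=\inf\Big\{t\ge0:\ y=\sum_{m\ge0}T^mKf_m\ \text{ with } |f_m|\le tw\text{ for all }m\Big\}.$$

By (17), each such series converges absolutely and its sum satisfies $|y|\le tv$. This gives the first inequality in (15). The choice $f_0=K^{-1}y$, $f_1=f_2=\dots=0$ gives the second, by (17) and (18). Homogeneity and the triangle inequality follow by scaling and adding representations.

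Let $y'=Ty+KNg$ and $t>\max\{\|y\|_{(l)},\|g\|_v\}$. Choose a representation of $y$ with $|f_m|\le tw$. Then

$$y'=KNg+\sum_{m\ge0}T^{m+1}Kf_m,\qquad |Ng|\le t|N|v\le tw ,$$

so $\|y'\|_v\le t$. Next,

$$(1+\sigma)y'=K\big(Ng+\sigma K^{-1}y'\big)+\sum_{m\ge0}T^{m+1}Kf_m .$$

By (17) and (18), $|Ng+\sigma K^{-1}y'|\le t|N|v+t\varepsilon v\le tw$. Hence $(1+\sigma)\|y'\|_{(l)}\le t$, and (16) follows. ∎

**Theorem 1:** Let $A$ be an H-matrix and let the splittings satisfy (3) and (4), with $|p|<1$ and $\gamma\rho(J)<1$. Then continued PATS converges to $x^*$ for all weights, all $x_0$ and all $s(l,k)\ge1$. With $v$ and $\sigma$ as in (14),

$$\|x_k-x^*\|_v\le\sigma^{-1}(1+\sigma)^{-k}\|x_0-x^*\|_v. \tag{19}$$

**Proof:** Put $q=1/(1+\sigma)$ and $\mu_k=\max_l\|u_{l,k}-x^*\|_{(l)}$. Each entry of $x_k$ is a convex combination of the corresponding entries of the vectors $u_{l,k}$. So (15) gives $\|x_k-x^*\|_v\le\mu_k$.

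Since $T_l=I-K_lM_l$ and $M_lx^*=N_lx^*+b$, the inner iterates of step $k$ satisfy

$$y_{l,j}-x^*=T_l(y_{l,j-1}-x^*)+K_lN_l(x_{k-1}-x^*). \tag{20}$$

By (16) and induction on $j$, $\|y_{l,j}-x^*\|_{(l)}\le q\mu_{k-1}$ for every $j\ge1$. Therefore $\mu_k\le q\mu_{k-1}$. Finally, $\mu_0\le\sigma^{-1}\|x_0-x^*\|_v$ by (15). ∎

The constants in (19) depend only on $\omega_1$, $\omega_2$ and $\nu$. We now return to Algorithm 1.

**Theorem 2:** Under the assumptions of Theorem 1, PATS converges to $x^*$ for every $x_0$ in each of the following cases.

1. The blocks are disjoint and the numbers $s(l,k)\ge1$ are arbitrary. In this case (19) holds.
2. The weights are arbitrary and all $s(l,k)\ge s_0$, where $(1+\sigma)^{s_0}\sigma(1-\gamma\nu)>1$.

**Proof:** 1. For disjoint blocks, each matrix $Z\in\{P_l,Q_l,R_l,S_l\}$ satisfies $E_lZ=E_lZE_l$. This block triangular form passes to $P_l^{-1}$ and $R_l^{-1}$. Hence $E_ly_{l,j}$ is determined by $E_ly_{l,0}$ and $x_{k-1}$. In Algorithm 2 we have $E_lu_{l,k-1}=E_lx_{k-1}$, because $E_l^2=E_l$ and $E_lE_m=0$ for $m\ne l$. By induction, the two algorithms produce the same $x_k$, and Theorem 1 applies.

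2. Let $D=I$, $d=x_{k-1}-x^*$ and $s=s(l,k)$, and omit $l$ on matrices. By (20),

$$y_{l,s}-x^*=T^sd+\sum_{m=0}^{s-1}T^mKNd .$$

Lemma 5 with $g=0$ gives $\|T^sd\|_v\le\sigma^{-1}(1+\sigma)^{-s}\|d\|_v$. With $w$ as in (17), the inequality $\gamma\nu<1$ gives

$$|N|v\le\nu v-(|L|+|U|)v\le\gamma\nu\,w .$$

So the sum has norm at most $\gamma\nu\|d\|_v$. Consequently

$$\|x_k-x^*\|_v\le\big(\sigma^{-1}(1+\sigma)^{-s_0}+\gamma\nu\big)\|x_{k-1}-x^*\|_v ,$$

and the factor is less than $1$. ∎

Part 2 is an explicit form, independent of $n$, of the principle in [4], [5] that sufficiently many inner iterations give convergence. Next we show that the domain cannot be enlarged.

**Theorem 3:** Let $0\le\nu<1$ and $\omega_1,\omega_2>0$. Consider all H-matrices, of all orders, with $\rho(J)\le\nu$, and all splittings (3), (4). Call a method *convergent on this class* if it is always well defined and converges to $x^*$ for all $b$ and $x_0$. The following are equivalent.

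(a) $|p|<1$ and $\gamma\nu<1$.

(b) PATS with disjoint blocks is convergent on this class for all $s(l,k)\ge1$.

(c) Continued PATS is convergent on this class for all weights and all $s(l,k)\ge1$.

(d) The sequential alternating iteration ($\alpha=1$, $N_1=0$, $s(1,k)=1$) is convergent on this class.

If $|p|\ge1$, or if $|p|<1$ and $\gamma\nu>1$, then (d) fails even with $L$ strictly lower triangular and $U$ strictly upper triangular.

**Proof:** Theorems 1 and 2 show that (a) implies (b) and (c). Each of these contains (d). It remains to give counterexamples to (d) when (a) fails.

If $|p|\ge1$, take $A=I$. Then $T=pI$.

Let $|p|<1$ and $\gamma\nu\ge1$. Then $\gamma>1$, so $r>0$. We may assume that $r=r_2$, so that $\varphi_2(-1)=\gamma$. Indeed, exchanging $(\omega_1,L)$ with $(\omega_2,U)$ exchanges the factors $R^{-1}S$ and $P^{-1}Q$ of $T$ and preserves its spectrum. Reversing the order of the unknowns then restores triangularity.

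Take $D=I$, and suppose that $z\in[-1,0)$ and vectors $y\neq0$, $x$ satisfy

$$y=\varphi_2(z)Uy+\psi(z)Lx,\qquad x=z\psi(z)Uy+\varphi_1(z)Lx. \tag{21}$$

This is the homogeneous form of (12). The equivalent homogeneous form of (11) reads $Px=zQy$, $Ry=Sx$. So $1/z$ is an eigenvalue of $T$.

First take $n=2$, $L=0$ and $U=\gamma^{-1}(e_1e_2^T+e_2e_1^T)$. Then $\rho(J)=1/\gamma\le\nu$, and $R$ is nonsingular because $\omega_2<\gamma$. Equations (21) hold with $z=-1$, $y=e$ and $x=-\psi(-1)Ue$. Thus $-1$ is an eigenvalue of $T$, and (d) fails.

Now let $\gamma\nu>1$, and take

$$U=\nu\sum_{i=1}^{n-1}e_ie_{i+1}^T,\qquad L=-\nu\,e_ne_1^T ,$$

so that $\rho(J)=\nu$. Put

$$y_i=(\nu\varphi_2)^{n-i},\qquad x_i=z\psi\nu\,y_{i+1}\quad(i<n),\qquad x_n=-\nu\varphi_1x_1 .$$

All equations in (21) then hold except possibly the one for $y_n$, which reads

$$F(z):=-z\,\nu^2\psi(z)^2\big(\nu\varphi_2(z)\big)^{n-2}=1 .$$

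We have $F(0)=0$, and $F(-1)=\nu^2\psi(-1)^2(\gamma\nu)^{n-2}>1$ for large $n$. Hence $F(z)=1$ for some $z\in(-1,0)$, and $\rho(T)>1$. ∎

**Corollary 1:** Let $\rho(J)\le\nu<1$, and assume (3) and (4) with $\omega_1=\omega_2=\omega$. If $\omega$ satisfies (5), then PATS with disjoint blocks and continued PATS with arbitrary weights converge for all $x_0$ and all $s(l,k)\ge1$.

**Proof:** Here $|p|<1$ means $0<\omega<2$. For $\omega\le1$ we have $\gamma=1$. For $1<\omega<2$,

$$\frac1\gamma=\frac{1+(\omega-1)^2}{\omega^2}=\frac12+\frac12\Big(\frac{2-\omega}{\omega}\Big)^2 .$$

So condition (a) of Theorem 3 is equivalent to (5). ∎

For $\nu=1/2$, for instance, the usual range $0<\omega<4/3$ becomes $0<\omega<2$. The gain decreases to zero as $\nu\to1$.

The following example shows that disjointness cannot be dropped from part 1 of Theorem 2, and that $s_0$ in part 2 must depend on the parameters.

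**Example 1:** Let $n=\alpha=7$, with indices taken modulo $7$. Let $C=\sum_ie_ie_{i+1}^T$ and $A=I-\frac12C$, so that $\rho(J)=1/2$. Take

$$E_l=e_le_l^T,\qquad L_l=0,\qquad U_l=\tfrac12\sum_{i=l}^{l+4}e_ie_{i+1}^T,\qquad N_l=\tfrac12C-U_l .$$

Thus processor $l$ applies SSOR to the unknowns $l,\dots,l+5$ and returns the first of them. Fix $s\ge1$, and let $s(l,k)=s$ and $\omega_1=\omega_2=2-\eta$.

As $\eta\to0$, (9) gives $K_l=2\eta(I-2U_l)^{-1}+O(\eta^2)$ and $T_l=I+O(\eta)$. Also $\sum_lE_l(I-2U_l)^{-1}=I+C+\dots+C^5$. The iteration matrix of PATS is therefore

$$H=I-\sum_lE_l\sum_{m=0}^{s-1}T_l^mK_lA=I-2s\eta\,(I+C+\dots+C^5)\big(I-\tfrac12C\big)+O(\eta^2).$$

The eigenvalue $\zeta=\exp(2\pi\mathrm i/7)$ of $C$ gives the eigenvalue $2s(\zeta^{-1}-\frac12)$ of $\lim_{\eta\to0}(H-I)/\eta$. Its real part is positive, since $\cos(2\pi/7)>1/2$. Hence $\rho(H)>1$ for all sufficiently small $\eta>0$, and PATS diverges. By Corollary 1, continued PATS converges on the same data for every $\eta\in(0,2)$.

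The example also explains the role of Lemma 5. If the local iteration matrices of all processors were contractions in one weighted maximum norm, as in the arguments of [1], [5], then PATS would converge for all weights. No argument of that kind can give Theorem 1. We do not determine the exact domain of Algorithm 1 with overlap and few inner iterations.

## IV. RELAXATION AND ASYNCHRONOUS ITERATION METHODS

We finally add an outer relaxation factor $\beta$, and allow processors to be idle or to use old data. The model of asynchronous execution is the standard one [15].

Let $\mathcal I_k\subseteq\{1,\dots,\alpha\}$ be the set of processors active in step $k$. Let $d(l,m,k)\in\{0,\dots,k-1\}$ be the step from which processor $l$ takes the data of processor $m$. We assume that every $l$ belongs to infinitely many sets $\mathcal I_k$, and that $d(l,m,k)\to\infty$ as $k\to\infty$. The delays need not be bounded.

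**Algorithm 3 (relaxed asynchronous continued PATS):** Put $u_{l,0}=x_0$. For $k=1,2,\dots$ and each $l\in\mathcal I_k$, set $y_{l,0}=u_{l,k-1}$ and solve (2) with $x_{k-1}$ replaced by

$$g_{l,k}=\sum_mE_m\,u_{m,d(l,m,k)} .$$

Then set $u_{l,k}=\beta\,y_{l,s(l,k)}+(1-\beta)u_{l,k-1}$. For $l\notin\mathcal I_k$ set $u_{l,k}=u_{l,k-1}$. Finally set $x_k=\sum_lE_lu_{l,k}$.

For disjoint blocks, the argument in part 1 of Theorem 2 shows that this is the usual relaxed asynchronous block two-stage method. If in addition all processors are active and $d(l,m,k)=k-1$, it is the method RPATS I of [1].

**Theorem 4:** Under the assumptions of Theorem 1, let

$$0<\beta<\frac{2(1+\sigma)}{2+\sigma},$$

which includes every $\beta\in(0,1]$. Then Algorithm 3 converges to $x^*$ for all weights, all $x_0$, all $s(l,k)\ge1$, and all sets $\mathcal I_k$ and delays as above.

**Proof:** Let $q$ and $\mu_k$ be as in the proof of Theorem 1. The assumption on $\beta$ gives $q_\beta:=\beta q+|1-\beta|<1$.

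For $l\in\mathcal I_k$, let $\tau_{l,k}$ be the largest of the numbers $\mu_{k-1}$ and $\mu_{d(l,m,k)}$, $m=1,\dots,\alpha$. By (15), $\|g_{l,k}-x^*\|_v\le\tau_{l,k}$. By (16), $\|y_{l,j}-x^*\|_{(l)}\le q\tau_{l,k}$ for all $j\ge1$. Hence

$$\|u_{l,k}-x^*\|_{(l)}\le q_\beta\,\tau_{l,k},\qquad l\in\mathcal I_k. \tag{22}$$

Induction gives $\mu_k\le\mu_0$ for all $k$, so $\mu=\limsup_k\mu_k$ is finite.

Let $t>\mu$. Since $d(l,m,k)\to\infty$, there is a $k_0$ such that $\tau_{l,k}\le t$ for all $k\ge k_0$ and $l\in\mathcal I_k$. Once every processor has been active after step $k_0$, (22) gives $\mu_k\le q_\beta t$. Letting $t\downarrow\mu$ yields $\mu\le q_\beta\mu$, so $\mu=0$. Since $\|x_k-x^*\|_v\le\mu_k$, the theorem follows. ∎

For $\beta=1$, Algorithm 3 contains the sequential alternating iteration. By Theorem 3, the conditions $|p|<1$ and $\gamma\nu<1$ therefore describe its exact convergence domain as well.
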